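\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}
\title{A Distributed Model-Free Protocol for Exact Consensus with Prescribed Local Error Time in Strict-Feedback Multi-Agent Systems with Smooth Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies leader-follower consensus for strict-feedback agents of arbitrary order $n$, with unknown smooth nonlinearities and disturbances of unknown size in every layer. The graph is fixed, directed and rooted at a bounded leader. Each follower measures, without noise, its own state and one weighted sum of relative outputs. For such systems, Delshad and Babazadeh obtained fixed-time convergence to a residual set whose radius depends on unknown quantities. Here the residual error is removed. Given $T,\varepsilon,\delta>0$, a switching protocol is constructed that uses no model, no disturbance bound and no global graph data. Suppose that the disturbance in layer $k$ is bounded together with its first $n-k$ derivatives. Then, from every initial state, each local consensus error is below $\varepsilon$ after time $T$, and it is exactly zero after $T$ except on finitely many intervals of total length less than $\delta$. In particular, all outputs equal the leader's output after a finite time. States, inputs and gains remain bounded. If two design parameters pass thresholds that depend on the system but not on the followers' initial states, consensus is exact for all $t\ge T$. No locally bounded protocol has this last property for all disturbances, and the smoothness assumption cannot be dropped.
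\end{abstract}

\begin{keyword}
Multi-agent Systems \sep Fixed-time Consensus \sep Exact Tracking \sep Funnel Control \sep Sliding Mode Control
\end{keyword}
\end{frontmatter}

\section{Introduction}

A fixed-time controller completes its task by a deadline that is the same for all initial states \cite{Polyakov}. In a leader-follower network, the task is to make every output agree with that of the leader. This is difficult for uncertain strict-feedback agents. The disturbances do not enter through the input, the nonlinearities may cause finite escape, and a follower that receives only outputs does not know the derivatives of the signal it must track.

Delshad and Babazadeh \cite{DB} treat agents of arbitrary order on directed graphs by actor-critic backstepping. Their Theorem~1 states that the tracking error reaches a neighborhood of zero in fixed time. The radius depends on the disturbance bounds, the ideal network weights and the approximation errors, and neural approximation guarantees bounds on these errors only on compact sets. The later learning scheme of Vu and Doan \cite{VD} also gives convergence to a neighborhood, on an assumed compact operating domain.

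Funnel control \cite{IRS} and prescribed performance control \cite{BR14} avoid approximation and let the designer choose a positive radius, also in directed networks \cite{BR17}. Global asymptotic consensus with prescribed transients is obtained in \cite{LWSA} with the help of an observer. For a single plant, prescribed performance is combined with asymptotic convergence in \cite{Golestani,Cao}. These results do not make the error vanish in finite time. Time-varying gains can do so at a terminal time \cite{SWHK,Lanza}, but the gains of those designs are unbounded and the horizon ends at that time. A design with bounded time-varying gains for a single strict-feedback plant is given in \cite{CWS}.

Sliding modes can keep an error at zero under persistent disturbances. The distributed differentiators of \cite{AGUH,Aldana} recover the leader's derivatives exactly, with gains chosen from a bound on one of them. For integrator chains with unknown bounds, the adaptive controllers of \cite{CHL} reach a prescribed neighborhood. The closest work in method is that of Zheng, Ahn, Shi and Xie \cite{ZASX}. It combines barrier functions, logic-based switching and time-varying observers to obtain prescribed-time consensus of second-order agents with unknown nonlinearities and mismatched disturbances. A related stabilization result is \cite{Zheng20}.

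This paper keeps the agent model and the measurements of \cite{DB}. The leader is assumed bounded and the measurements noise-free. The contributions are as follows.
\begin{itemize}
\item When the disturbance in layer $k$ has $n-k$ bounded derivatives, one protocol achieves exact consensus in finite time, globally and with bounded gains. It uses no information on the nonlinearities, the disturbances, the leader or the global graph. After a chosen time $T$, each local error is smaller than a chosen $\varepsilon$ and is nonzero for a total time smaller than a chosen $\delta$. We know of no earlier result of this kind, even for one follower.
\item Under the same assumption, consensus is exact on all of $[T,\infty)$ once two parameters pass thresholds that are independent of the followers' initial states. The radius in \cite[Theorem~1]{DB} is then replaced by zero.
\item No locally bounded protocol is exact on $[T,\infty)$ for all smooth bounded disturbances, so either exceptional times or thresholds must occur. The smoothness assumption follows from the disturbance assumption of \cite{DB} when $n\le2$, and it cannot be dropped when $n\ge3$. If the disturbances are only bounded, a capped version of the protocol still gives accuracy $\varepsilon$ after $T$.
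\end{itemize}

Several components are borrowed. The barrier cascade follows \cite{BR14}, and the funnel of infinite initial width follows \cite{IRS}. The differentiator is Levant's \cite{Levant03}, and the planned transient comes from integral sliding mode control \cite{LA}. The auxiliary state is in the spirit of anti-windup compensation \cite{TK}, and raising gains after a failure is classical in switching adaptive control \cite{MD}. The main new step is Lemma~\ref{lem:uniform}. Its proof shows that a follower passes on each derivative of its neighbors' outputs with gain arbitrarily close to one, up to an additive constant. The followers can therefore raise their gains independently without driving up one another's inputs.

\section{Preliminaries}

\subsection{Notation and a comparison lemma}
For vectors, $|\cdot|$ is the maximum norm and inequalities are componentwise. The space $W^{m,\infty}$ consists of the functions whose weak derivatives of orders $0,\dots,m$ are essentially bounded. We write $\lceil s\rfloor^a=|s|^a\sign s$. We set $\Sign s=\{\sign s\}$ for $s\ne0$ and $\Sign 0=[-1,1]$. Relations that involve inputs or highest derivatives hold almost everywhere.

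\begin{lemma}\label{lem:comp}
Let $W$ be absolutely continuous on $[t_0,t]$ and satisfy $\tau\dot W=-W+\beta$, where $\tau$ is a positive function. Then $|W(t)|\le\max\{|W(t_0)|,\esssup_{[t_0,t]}|\beta|\}$.
\end{lemma}
\noindent\textbf{Proof.} The function $|W|$ is nonincreasing on every interval on which it exceeds $\esssup|\beta|$. \qed

\subsection{Exact differentiation}
For a signal $e$ and a gain $L>0$, consider
\begin{equation}\label{eq:diff}
\dot\sigma_k=\sigma_{k+1}-\lambda_kL^{k/n}\lceil\sigma_1-e\rfloor^{1-k/n}\quad(1\le k<n),\qquad
\dot\sigma_n\in-\lambda_nL\Sign(\sigma_1-e).
\end{equation}

\begin{lemma}[\cite{Levant03,Levant05}]\label{lem:levant}
There are $\lambda_1,\dots,\lambda_n,c_n>0$, depending only on $n$, with the following property. If $e^{(n-1)}$ is Lipschitz with constant $L$, every solution of \eqref{eq:diff} satisfies $\sigma_k=e^{(k-1)}$, $1\le k\le n$, from a finite time on. If the initial errors $|\sigma_k-e^{(k-1)}|$ are at most $M\le L$, this takes time at most $c_n(M/L)^{1/n}$.
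\end{lemma}

The time bound is the usual consequence of homogeneity. The errors divided by $L$ obey an inclusion that does not contain $L$ and is homogeneous of degree $-1$ with weights $n,\dots,1$. Its settling time is bounded by some $c_n$ on the unit cube \cite{Levant05}, and a dilation by $(M/L)^{1/n}$ gives the bound. Such gains $\lambda_k$ are fixed from now on.

\subsection{Topology of the communication graph}
The leader has index $0$ and the followers have indices $1,\dots,N$. Follower $i$ gives a constant weight $a_{il}\ge0$ to follower $l$ and $b_i\ge0$ to the leader.

\begin{assumption}\label{as:graph}
Every follower can be reached from the leader along a directed path.
\end{assumption}

Put $g_i=b_i+\sum_la_{il}>0$, $P=[a_{il}/g_i]$ and $H=I-P$.

\begin{lemma}\label{lem:graph}
Under Assumption~\ref{as:graph}, $H$ is invertible and $w^\top=\one^\top H^{-1}$ has positive entries. There are $\kappa,c>0$ such that $X\le(1+\kappa)PX+C\one$, with $C\ge0$, implies $X\le cC\one$.
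\end{lemma}
\noindent\textbf{Proof.} The row sums of $P$ are at most one, and are less than one when $b_i>0$. Assumption~\ref{as:graph} then gives $P^N\one<\one$, so $\rho(P)<1$. Choose $\kappa$ with $(1+\kappa)\rho(P)<1$. The Neumann series show that $H^{-1}\ge I$ and $(I-(1+\kappa)P)^{-1}\ge0$ entrywise. \qed

\section{Problem Formulation}

As in \cite{DB}, the agents $i=0,\dots,N$ obey
\begin{equation}\label{eq:plant}
\dot x_{ik}=x_{i,k+1}+f_{ik}(x_{i1},\dots,x_{ik})+d_{ik}(t)\quad(1\le k\le n),\qquad x_{i,n+1}:=u_i,\quad y_i=x_{i1}.
\end{equation}
The functions $f_{ik}$ are smooth and unknown, with no growth restriction. Follower $i$ measures $x_i=(x_{i1},\dots,x_{in})$ and the local consensus error
\[
e_i=y_i-r_i,\qquad r_i=\frac1{g_i}\Big(b_iy_0+\sum_la_{il}y_l\Big).
\]
This is the consensus error of \cite{DB} divided by $g_i$. In stacked form,
\begin{equation}\label{eq:H}
e=H(y-y_0\one).
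\end{equation}

\begin{assumption}\label{as:bounded}
The state and input of the leader are bounded on $[0,\infty)$. All $d_{ik}$ are measurable and bounded. None of the bounds is known.
\end{assumption}

\begin{assumption}\label{as:smooth}
$d_{ik}\in W^{n-k,\infty}[0,\infty)$ for $0\le i\le N$ and $1\le k\le n$.
\end{assumption}

\begin{lemma}\label{lem:chain}
Under Assumption~\ref{as:smooth}, along any solution of \eqref{eq:plant} with locally bounded input, $x_{ik}\in W^{n+1-k,\infty}_{\rm loc}$ and
\begin{equation}\label{eq:chain}
x_{ik}^{(m)}=x_{i,k+m}+\Phi^i_{km}(t,x_{i1},\dots,x_{i,k+m-1}),\qquad k+m\le n+1 .
\end{equation}
On bounded sets of states, $\Phi^i_{km}$ is bounded and Lipschitz in the state, uniformly in $t$. For $k+m\le n$ it is continuous and does not involve $d_{in}$. The disturbance $d_{in}$ enters $\Phi^i_{1n}$ only as an additive term.
\end{lemma}
\noindent\textbf{Proof.} See Appendix A.

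\medskip
Under Assumptions~\ref{as:bounded} and \ref{as:smooth}, it follows that $y_0\in W^{n,\infty}$. Define recursively the bounded functions
\begin{equation}\label{eq:star}
x^*_{i1}=y_0,\qquad x^*_{i,m+1}=y_0^{(m)}-\Phi^i_{1m}(t,x^*_{i1},\dots,x^*_{im})\quad(1\le m\le n),\qquad u_i^*=x^*_{i,n+1}.
\end{equation}
By \eqref{eq:chain}, if $y_i=y_0$ on an interval, then $x_i=x_i^*$ and $u_i=u_i^*$ there. Hence
\[
U^*=\max_{1\le i\le N}\ \esssup_{t\ge T/2}|u_i^*(t)|
\]
is the input amplitude that any controller needs in order to track exactly on $[T/2,\infty)$.

\begin{definition}
The \emph{local error time} of follower $i$ after $T$ is the Lebesgue measure of $\{t\ge T:e_i(t)\ne0\}$. A protocol achieves \emph{exact fixed-time consensus by $T$} if $y_i(t)=y_0(t)$ for all $i$, all $t\ge T$ and all initial states of the followers.
\end{definition}

The designer specifies a deadline $T>0$, an accuracy $\varepsilon>0$ and a bound $\delta>0$ on the local error time. Without loss of generality, $\varepsilon\le1$ and $\delta\le\min\{1,T\}$.

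\section{Distributed Control Design}

All followers run the same controller, so the index $i$ is omitted where possible. Its parameters, besides $T,\varepsilon,\delta$, are an initial relay amplitude $K_0>0$, a tolerance $\eta\in(0,1]$ and a cap $J\in\{1,2,\dots,\infty\}$ on the number of cycles. When nothing is known about the size of the uncertainty, one may take $K_0=\eta=1$ and $J=\infty$.

\subsection{Backstepping law for steps $k=1,\dots,n$}
Let
\[
\varphi(t)=\frac2\varepsilon\min\Big\{1,\frac{4t}T\Big\},\qquad
B(s)=\sign(s)\,\frac{\max\{0,2|s|-1\}^{n+1}}{1-|s|}\quad(|s|<1).
\]
The barrier $B$ is odd, nondecreasing and $C^n$, and it vanishes on $[-\frac12,\frac12]$. With $\alpha_0=r$, the virtual errors and virtual controls are
\begin{equation}\label{eq:alpha}
z_k=x_k+\theta_k-\alpha_{k-1},\qquad \alpha_k=-\frac{z_k}{\mu^k}-B(\varphi z_k),\qquad 1\le k\le n .
\end{equation}
The function $\mu(t)\in(0,1]$ is specified in Section~\ref{sec:logic}. The auxiliary state $\theta=(\theta_1,\dots,\theta_n)$ obeys
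\begin{equation}\label{eq:theta}
\dot\theta_k=\theta_{k+1}\quad(1\le k\le n),\qquad\theta_{n+1}:=\alpha_n-u,\qquad\theta(0)=0 .
\end{equation}
Since $z_1=e+\theta_1$, only the available measurements are used. The law is defined on the domain $\varphi|z_k|<1$, $1\le k\le n$. This domain contains every initial state because $\varphi(0)=0$.

Put $z_{n+1}=0$, so that $x_{k+1}+\theta_{k+1}=\alpha_k+z_{k+1}$ for $1\le k\le n$. Whatever input $u$ is applied,
\begin{equation}\label{eq:z}
\dot z_k=\alpha_k+z_{k+1}+f_k+d_k-\dot\alpha_{k-1}.
\end{equation}
Thus $\theta$ lets the cascade keep running while another law drives the plant.

\subsection{Switching logic}\label{sec:logic}
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $v\in\mathbb R^n$ and $0<h\le1$, let
\[
\Pi_h[v](t)=\chi(t/h)\sum_{k=1}^nv_k\frac{t^{k-1}}{(k-1)!},\qquad t\ge0 .
\]
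Its derivatives of orders $0,\dots,n-1$ at $t=0$ are $v_1,\dots,v_n$, and it vanishes for $t\ge h$. There is $c_\chi\ge1$, depending only on $n$ and $\chi$, such that
\begin{equation}\label{eq:Pi}
|\Pi_h[v]^{(m)}(t)|\le c_\chi h^{-n}|v|,\qquad0\le m\le n .
\end{equation}
Set $T_0=T/2$, $\eta_0=1$ and
\begin{equation}\label{eq:par}
h_j=\frac{\delta}{3\cdot2^j},\qquad\eta_j=\frac{\eta\,\varepsilon\,h_{j+1}^n}{2c_\chi},\qquad j\ge1 .
\end{equation}
On $[0,T_0]$ the follower uses $\mu=1$ and $u=\alpha_n$. It then sets $K=K_0$ and runs cycles $j=1,2,\dots$, beginning at $t_1=T_0$. Each follower has its own cycle times $t_j$. Cycle $j$ has two phases.

\medskip\noindent\textbf{Tuning phase.} This phase lasts from $t_j$ to $t_j'=t_j+h_j$. At $t_j$ the differentiator \eqref{eq:diff} is reset to $\sigma=0$, and it uses $L=\eta_j^{-4}$ during the whole cycle. The follower applies
\begin{equation}\label{eq:tune}
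u=\alpha_n-\Pi_{h_j}[\theta(t_j)]^{(n)}(t-t_j),\qquad
\sqrt\mu=\eta_j^2+(\eta_{j-1}^2-\eta_j^2)\,\chi\Big(\frac{t-t_j}{h_j}\Big).
\end{equation}
Then $\theta_1(t)=\Pi_{h_j}[\theta(t_j)](t-t_j)$, so $\theta(t_j')=0$. Also $\mu(t_j')=\eta_j^4$. If $|\sigma(t_j')|>\eta_j$, the cycle ends at $t_{j+1}=t_j'$. Otherwise the sliding phase begins.

\medskip\noindent\textbf{Sliding phase.} The follower keeps $\mu=\eta_j^4$ and applies
\begin{equation}\label{eq:slide}
u\in-K\Sign s,\qquad s=\sigma_n-p^{(n-1)},\qquad p(t)=\Pi_{h_j}[\sigma(t_j')](t-t_j').
\end{equation}
The cycle ends at the first time $t=t_{j+1}$, if there is one, at which either
\begin{itemize}
\item[(E1)] $|\theta(t)|=\eta_j$, or
\item[(E2)] $t=t_j'+mh_j$ for an integer $m\ge2$, and $\int_{t-h_j}^t|e|>0$.
\end{itemize}
At that time, $K$ is increased by one if
\begin{equation}\label{eq:test}
\int_{t_j'}^{t_{j+1}}|\sigma_1-e|=0\qquad\text{and}\qquad\int_{t_j'}^{t_{j+1}}|s|>0 .
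\end{equation}
There is no other change of $K$. If $J<\infty$ and cycle $J$ ends, the follower performs the tuning phase of cycle $J+1$. It then stops the differentiator and keeps $\mu=\eta_{J+1}^4$ and $u=\alpha_n$ forever.

\medskip
Between switches, the closed loop is a differential inclusion. Its right-hand side is measurable in time, upper semicontinuous in the state and locally bounded, with compact convex values. Solutions therefore exist locally and can be continued \cite{Filippov}. All statements below concern \emph{every} maximal solution. Its interval $[0,t^*)$ can be finite only if switches accumulate at $t^*$ or the solution leaves every compact subset of the domain. The state $\sigma$ cannot escape within a cycle while $e$ is bounded, because \eqref{eq:diff} has at most linear growth.

\subsection{Closed-loop estimates}
Unless stated otherwise, $C$ and $O(\cdot)$ involve constants that may depend on the graph, the functions $f_{ik}$, the leader's trajectory, the disturbances and $n,\chi,T,\varepsilon,\delta,K_0$. They do not depend on time, on the followers' initial states, on the chosen solution, or on $\eta$ and $J$. We write $\|\cdot\|_t$ for the essential supremum of the modulus over $[T_0,t]$.

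By \eqref{eq:Pi}, \eqref{eq:par} and (E1),
\begin{equation}\label{eq:facts}
|\theta|\le\varepsilon/2,\qquad|p^{(n)}|\le1,\qquad|u|\le\max\{|\alpha_n|+1,K\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:eps}
|z_k|<\varepsilon/2\quad\text{and}\quad|e|=|z_1-\theta_1|<\varepsilon\qquad\text{on }[T/4,t^*).
\end{equation}
The function $\mu$ is smooth and nonincreasing. Since $\eta_{j-1}\le h_j^n$ for $j\ge2$, the derivatives of $\sqrt\mu$ up to order $n$ are bounded independently of $j$ and $\eta$. Hence
\begin{equation}\label{eq:mu}
|\dot\mu|\le C\sqrt\mu,\qquad|\mu^{(m)}|\le C\quad(m\le n).
\end{equation}
The two terms of $\alpha_k$ have the same sign, so
\begin{equation}\label{eq:sign}
z_k\alpha_k\le0,\qquad|z_k|\le\mu^k|\alpha_k|,\qquad|B(\varphi z_k)|\le|\alpha_k| .
\end{equation}
Let $1/\tau_k=\mu^{-k}+\varphi B'(\varphi z_k)$. Differentiating \eqref{eq:alpha} gives, for $t>0$,
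\begin{equation}\label{eq:stage}
\tau_k\dot\alpha_k=-\dot z_k+\gamma_k,\qquad|\gamma_k|\le C\sqrt{|\alpha_k|}+\dot\varphi/\varphi^2 .
\end{equation}
Indeed, $\gamma_k=\tau_kz_k\big(k\dot\mu\mu^{-k-1}-\dot\varphi B'(\varphi z_k)\big)$, so $|\gamma_k|\le k|\dot\mu||z_k|/\mu+|z_k|\dot\varphi/\varphi$. The first term vanishes before $T_0$. After $T_0$ we have $|z_k|\le\sqrt{|z_k|}\le\sqrt{\mu|\alpha_k|}$, and \eqref{eq:mu} applies.

The next lemma shows that the cascade brings every initial state into one bounded set by the time $T_0$.

\begin{lemma}\label{lem:global}
Let Assumptions~\ref{as:graph} and \ref{as:bounded} hold. If $J<\infty$, then $t^*=\infty$ and all $x_{ik}$, $\alpha_{ik}$ and $u_i$ are bounded. For every $J\le\infty$, we have $t^*>T_0$ and $|\alpha_{ik}(T_0)|\le C$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix B.

\medskip
The test \eqref{eq:test} raises the relay amplitude only when a failure has shown it to be too small.

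\begin{lemma}\label{lem:relay}
Under Assumptions~\ref{as:graph}--\ref{as:smooth}, $K(t)\le\max\{K_0,\|u-e^{(n)}\|_t+2\}$ for $T_0<t<t^*$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix C.

\medskip
The central estimate does not depend on how many cycles each follower has used.

\begin{lemma}\label{lem:uniform}
Under Assumptions~\ref{as:graph}--\ref{as:smooth}, there is $M\ge1$, independent of the followers' initial states, the solution, $\eta$ and $J$, such that on $[T_0,t^*)$ every follower satisfies
\[
|x|,\ |u|,\ K\le M,\qquad|e^{(m)}|\le M\quad(m\le n),\qquad|\alpha_k^{(m)}|\le M\quad(k+m\le n).
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix D.

\medskip
Choose $\eta^*\in(0,1)$ with $M(\eta^*)^2\le\frac14$ and $c_n^nM(\eta^*)^3\le1$. Call a cycle $j\le J$ \emph{fine} if $\eta_j\le\eta^*$.

\begin{lemma}\label{lem:fine}
Let Assumptions~\ref{as:graph}--\ref{as:smooth} hold. In a fine cycle with $t_j'<t^*$, the sliding phase is entered. Throughout this phase,
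\[
\sigma_k=e^{(k-1)},\qquad|e^{(k-1)}|\le2\eta_j\quad(1\le k\le n),\qquad|p^{(n)}|\le\eta_j .
\]
If $s=0$ on $[t_j',t]$, then $e=p$ on that interval and the phase does not end at $t$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix E.

\section{Fixed-time Consensus Analysis}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:graph} and \ref{as:bounded} hold, and apply the protocol \eqref{eq:alpha}--\eqref{eq:test} to the followers \eqref{eq:plant}. The following statements hold for all initial states of the followers and all maximal solutions.
\begin{enumerate}
\item[(i)] Suppose that $J<\infty$ or that Assumption~\ref{as:smooth} holds. Then the solution exists on $[0,\infty)$ and has finitely many switches. The states $x_i,\theta_i,\sigma_i$, the inputs $u_i$ and the gains $1/\mu_i,L_i,K_i$ are bounded. For $t\ge T$,
\[
|e_i(t)|<\varepsilon,\qquad|y_i(t)-y_0(t)|<\|H^{-1}\|_\infty\,\varepsilon .
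\]
\item[(ii)] Suppose that Assumption~\ref{as:smooth} holds and $J=\infty$, with $K_0$ and $\eta$ arbitrary. Then each $e_i$ vanishes on $[T,\infty)$ outside finitely many intervals of total length less than $\delta$. Consequently,
\[
y_1(t)=\dots=y_N(t)=y_0(t)
\]
for all $t\ge T$ outside finitely many intervals of total length less than $N\delta$, and in particular from a finite time on. The number of intervals, the gains, and $|x_i|$ and $|u_i|$ on $[T,\infty)$ have bounds independent of the followers' initial states.
\item[(iii)] Suppose that Assumption~\ref{as:smooth} holds and $K_0>U^*$. There is $\bar\eta>0$, independent of the followers' initial states, such that for $\eta\le\bar\eta$ and every $J$ the protocol achieves exact fixed-time consensus by $T$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} \emph{Number of cycles.} Let Assumption~\ref{as:smooth} hold, and suppose that a fine cycle ends. By Lemma~\ref{lem:fine}, $\sigma_1=e$ throughout its sliding phase, and $s$ is not identically zero there. So \eqref{eq:test} holds and $K$ increases by one. Since $K\le M$, at most $M$ fine cycles of any follower end. Since $\eta_j\le2^{-j}$, at most $\log_2(1/\eta^*)$ cycles $j\le J$ are not fine. Each follower therefore starts at most
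\begin{equation}\label{eq:count}
M+\log_2(1/\eta^*)+1
\end{equation}
cycles.

\emph{Part (i).} There are finitely many switches, because of either the cap or \eqref{eq:count}. Hence the gains are bounded. Lemma~\ref{lem:global} or Lemma~\ref{lem:uniform} bounds $x$, $u$ and the $\alpha_k$. By \eqref{eq:sign}, each $\varphi z_k$ stays in a compact subset of $(-1,1)$. Together with \eqref{eq:facts}, this gives $t^*=\infty$.

If a sliding phase never ends, (E2) never occurs, so $e=0$ on $[t_j'+h_j,\infty)$. Lemma~\ref{lem:levant} then gives $\sigma=0$ after a finite time. If there is no such phase, the differentiator is eventually stopped. In both cases $\sigma$ is bounded. The error bounds follow from \eqref{eq:eps} and \eqref{eq:H}.

\emph{Part (ii).} Each check in (E2) that does not end cycle $j$ shows that $e=0$ on the preceding interval of length $h_j$. Within cycle $j$, the error can therefore be nonzero only on $[t_j,t_j+2h_j]$ and, if the cycle ends, on $[t_{j+1}-h_j,t_{j+1}]$. The finitely many cycles cover $[T_0,\infty)$, and these intervals have total length less than $3\sum_{j\ge1}h_j=\delta$. Outside the union of the intervals of all followers, \eqref{eq:H} gives $y=y_0\one$. The uniform bounds follow from \eqref{eq:count} and Lemma~\ref{lem:uniform}.

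\emph{Part (iii).} Let $\eta\le\eta^*$. Since $\eta_1\le\eta$, the first cycle of every follower is fine, and all followers start sliding at $t_1'=T_0+h_1$. Let $t''\le\infty$ be the first time at which one of these phases ends.

On $[t_1',t'')$, Lemma~\ref{lem:fine} and \eqref{eq:H} give $y_i^{(m)}-y_0^{(m)}=O(\eta)$ for $m<n$. Compare \eqref{eq:chain} with \eqref{eq:star} for $m=0,1,\dots,n$ in turn. By Lemma~\ref{lem:uniform} and the Lipschitz property of $\Phi^i_{1m}$,
\[
x_i-x_i^*=O(\eta),\qquad y_i^{(n)}-y_0^{(n)}=u_i-u_i^*+O(\eta).
\]
The differentiators are exact, so the stacked sliding variables satisfy
\[
\dot s=e^{(n)}-p^{(n)}=Hv,\qquad v:=y^{(n)}-y_0^{(n)}\one-H^{-1}p^{(n)},\qquad v_i=u_i-u_i^*+O(\eta).
\]
Choose $\bar\eta\le\eta^*$ so that the last remainder is smaller than $K_0-U^*$ for $\eta\le\bar\eta$. Then $s_iv_i\le0$ by \eqref{eq:slide}, and
\[
\frac{d}{dt}|s_i|\le-|v_i|+\sum_lP_{il}|v_l|\qquad\text{almost everywhere.}
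\]
This is immediate where $s_i\ne0$. At almost every time with $s_i=0$, the left side and $\dot s_i$ vanish. Then $v_i=(Pv)_i$, so the right side is nonnegative.

Multiply by $w_i$ and sum. Since $w^\top H=\one^\top$,
\[
\frac{d}{dt}\sum_iw_i|s_i|\le-\sum_i|v_i|\le0 .
\]
By construction $s(t_1')=0$, so $s=0$ up to $t''$. Lemma~\ref{lem:fine} now shows that $t''=\infty$ and $e=p$. Finally, $p=0$ for $t\ge T_0+2h_1$, and $T_0+2h_1=T/2+\delta/3<T$. \qed

\medskip
Part (i) with $J<\infty$ is a guarantee of the kind known from prescribed performance control. Parts (ii) and (iii) are the main results. Part (ii) bounds the total duration of the errors, but it does not bound the time of the last one. The next theorem shows that this time cannot be prescribed without information on the disturbances.

\begin{theorem}\label{thm:limit}
Let Assumptions~\ref{as:bounded} and \ref{as:smooth} hold. Consider any causal protocol, a closed-loop solution, a follower $i$ with controller state $\zeta$, and a time $t_0\ge T$. Suppose that the controller is locally bounded there, in the following sense. There are $R,\varrho>0$ such that its equations make $\zeta$ absolutely continuous, with $|\dot\zeta|\le R$ and $|u_i|\le R$, as long as $(t,x_i,y_0,\dots,y_N,\zeta)$ is within distance $\varrho$ of its value at $t_0$.

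Then there is a smooth function $\Delta$ with compact support in $(t_0,\infty)$ such that, when $d_{in}$ is replaced by $d_{in}+\Delta$, no continuation of the solution from $t_0$ satisfies $y=y_0\one$ on $[t_0,\infty)$.
\end{theorem}

\noindent\textbf{Proof.} By Lemma~\ref{lem:chain}, $x_i^*=(x^*_{i1},\dots,x^*_{in})$ is continuous and does not depend on $d_{in}$. Choose $0<h<\min\{\varrho,\varrho/R\}$ so that $x_i^*$ varies by less than $\varrho$ on $[t_0,t_0+h]$. Choose $\Delta$ with support in $(t_0,t_0+h)$ and $\max\Delta>R+U^*$, where $U^*$ and $u_i^*$ refer to the original disturbance.

Suppose that a continuation satisfies $y=y_0\one$ on $[t_0,t_0+h]$. Then $x_i=x_i^*$ there, and $\zeta$ cannot move a distance $\varrho$ in time $h$. Hence $|u_i|\le R$ on this interval. Exact tracking, however, forces $u_i=u_i^*-\Delta$, whose modulus exceeds $R$ on a set of positive measure. \qed

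\medskip
The hypothesis of Theorem~\ref{thm:limit} holds for every controller given by a differential equation or inclusion whose right-hand side and output are locally bounded. The controller may be adaptive, time-varying or discontinuous.

\section{Case Studies}
The following examples are analytical. No simulations are reported.

\begin{example}
The followers of \cite[Example~3]{DB} have the form
\[
\dot x_1=x_2-a\cos^2x_1+b\sin x_1+\sin t,\qquad
\dot x_2=u-c\,x_2\sin x_1+d\cos x_2+\cos(t/2),
\]
with $|a|\le1.5$, $|b|\le0.8$, $|c|\le1.5$ and $|d|\le1.9$. The leader's output is $y_0=2\cos(0.6t)$. On any graph satisfying Assumption~\ref{as:graph}, Theorem~\ref{thm:main}(ii) gives exact consensus without using any of these data. To apply part (iii), note that \eqref{eq:star} gives $|x_2^*|\le4.5$ and $|\dot x_2^*|\le4.48$. Hence $U^*\le4.48+6.75+1.9+1<15$. With $K_0=15$ and $\eta$ small enough, the tracking error is zero on $[T,\infty)$ for all initial states.
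\end{example}

\begin{example}
The orders of smoothness in Assumption~\ref{as:smooth} cannot be lowered. Take one follower with all $f_k=0$ and a single nonzero disturbance $d_k$, and let $y_0=0$. If $y_1=0$ on an open interval, then $x_1=\dots=x_k=0$ and $x_{k+1}=-d_k$ there. Thus $d_k^{(n-k)}=-u$, and a bounded input requires $d_k\in W^{n-k,\infty}_{\rm loc}$ on that interval. For instance, $d_1(t)=|\sin t|^{3/2}$ is bounded with a bounded derivative, as required in \cite{DB}. For $n\ge3$, no bounded input makes the tracking error vanish from some time on under this disturbance.
\end{example}

\section{Conclusion}
For strict-feedback agents with a bounded leader and sufficiently smooth disturbances, the residual error of \cite{DB} can be removed without a model and without additional communication. The designer prescribes a deadline, an accuracy, and the total time for which each local error may be nonzero after the deadline. Exactness at all times after the deadline holds once two parameters pass system-dependent thresholds, and some such dependence is unavoidable for locally bounded controllers.

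The protocol uses a discontinuous input, and its tests rely on noise-free measurements. It does not address the cost optimization that motivates the design in \cite{DB}. Noise, sampling and switching graphs are left for future work.

\section*{Appendix}

\subsection*{Appendix A: Proof of Lemma~\ref{lem:chain}}
Give $x_k$ the weight $k$, and give $d_k^{(m)}$ the weight $k+m$. By \eqref{eq:plant} and Assumption~\ref{as:smooth}, a variable of weight $\nu\le n-1$ is locally Lipschitz in time. Its derivative is a smooth function of variables of weight at most $\nu+1$. Put $\Phi_{k0}=0$ and
\[
\Phi_{k,m+1}=f_{k+m}+d_{k+m}+\frac{d}{dt}\Phi_{km},\qquad k+m\le n .
\]
By induction on $m$, \eqref{eq:chain} holds and $\Phi_{km}$ is a smooth function of variables of weight at most $k+m-1$. The disturbance variables of weight at most $n$ are bounded, and those of weight at most $n-1$ are continuous. The variable $d_n$ appears only in the last step of the recursion, as an additive term. \qed

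\subsection*{Appendix B: Proof of Lemma~\ref{lem:global}}
Let $J<\infty$. Then there are finitely many switches, $\mu\ge\eta_{J+1}^4$ and $K\le K_0+J$. In this proof, constants may depend on $\eta$ and $J$. Their dependence on the solution is discussed after the induction.

Take times $0<\xi_0\le\dots\le\xi_n<t^*$. On $[\xi_0,t^*)$ we have $|z_{ik}|<1/\varphi(\xi_0)$. Hence all $e_i$, and by \eqref{eq:H} all $x_{i1}$, are bounded there.

Suppose that, for some $k\le n$ and all followers, $x_{i1},\dots,x_{ik}$ are bounded on $[\xi_{k-1},t^*)$. If $k\ge2$, suppose the same of $\dot\alpha_{i,k-1}$. We have $|x_{i,k+1}|\le|\alpha_{ik}|+C$, by \eqref{eq:alpha} if $k<n$ and by \eqref{eq:facts} if $k=n$. For $k=1$, this yields $|\dot\alpha_{i0}|=|\dot r_i|\le\sum_lP_{il}|\alpha_{l1}|+C$. For every $k$, \eqref{eq:z} therefore takes the form
\begin{equation}
\dot z_{ik}=\alpha_{ik}+\beta_{ik},\qquad|\beta_{ik}|\le\sum_lP_{il}|\alpha_{lk}|+C. \tag{B-1}
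\end{equation}
Let $X_i=\max_{[\xi_k,t]}|\alpha_{ik}|$ for $t<t^*$. Lemma~\ref{lem:comp} and \eqref{eq:stage} give
\[
X_i\le|\alpha_{ik}(\xi_k)|+(PX)_i+C\sqrt{X_i}+C .
\]
Use $C\sqrt{X_i}\le\frac{\kappa}{1+\kappa}X_i+C'$ and then Lemma~\ref{lem:graph}. This gives
\begin{equation}
\sup_{[\xi_k,t^*)}|\alpha_{ik}|\le C\Big(1+\max_l|\alpha_{lk}(\xi_k)|\Big). \tag{B-2}
\end{equation}
So $x_{i,k+1}$ and $\dot z_{ik}$ are bounded on $[\xi_k,t^*)$. By \eqref{eq:sign}, $\varphi z_{ik}$ stays in a compact subset of $(-1,1)$. Thus $1/\tau_k$ is bounded, and by \eqref{eq:stage} so is $\dot\alpha_{ik}$. This completes the induction step.

First take all $\xi_k$ equal. The solution then stays in a compact subset of the domain on bounded time intervals. Hence $t^*=\infty$, and the states, virtual controls and inputs are bounded.

Next repeat the induction with $\xi_0=T/4$, choosing the later times so that the bounds do not depend on the solution. Suppose that this has been done up to $\xi_{k-1}$. Then the constant in (B-1) does not depend on the solution. By (B-1), \eqref{eq:sign} and $w^\top H=\one^\top$,
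\[
\frac{d}{dt}\sum_iw_i|z_{ik}|\le-\sum_i|\alpha_{ik}|+C .
\]
Integrate over $[\xi_{k-1},\xi_{k-1}+T/(4n)]$ and use $|z_{ik}|<\varepsilon/2$. It follows that this interval contains a time $\xi_k$ with $\sum_i|\alpha_{ik}(\xi_k)|\le C$. With this choice, (B-2) and the bounds derived from it do not depend on the solution. Since $\xi_n\le T_0$, we obtain $|\alpha_{ik}(T_0)|\le C$.

On $[0,T_0]$ the protocol does not involve $\eta$ or $J$. Existence up to $T_0$, and the bound at $T_0$ obtained for $\eta=J=1$, therefore hold for all $\eta$ and all $J\le\infty$. Local existence then gives $t^*>T_0$. \qed

\subsection*{Appendix C: Proof of Lemma~\ref{lem:relay}}
Suppose that $K$ is increased at a time $t_{j+1}\le t$. By \eqref{eq:test}, $\sigma_1=e$ on $[t_j',t_{j+1}]$. The first $n-1$ equations of \eqref{eq:diff} reduce to $\dot\sigma_k=\sigma_{k+1}$, so $\sigma_n=e^{(n-1)}$ on this interval. Hence
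\[
\dot s=u-(u-e^{(n)})-p^{(n)},\qquad s\dot s\le\big(\|u-e^{(n)}\|_t+1-K\big)|s|,\qquad s(t_j')=0,
\]
where $K$ is the amplitude used in the phase. If $K\ge\|u-e^{(n)}\|_t+1$, then $s=0$ throughout the phase, contrary to \eqref{eq:test}. So the new amplitude $K+1$ is less than $\|u-e^{(n)}\|_t+2$. \qed

\subsection*{Appendix D: Proof of Lemma~\ref{lem:uniform}}
We work on $[T_0,t^*)$, where $\varphi=2/\varepsilon$. Lemma~\ref{lem:chain} gives $\alpha_0\in W^{n,\infty}_{\rm loc}$. Together with \eqref{eq:theta} and $B\in C^n$, it gives successively $z_k,\alpha_k\in W^{n+1-k,\infty}_{\rm loc}$ for $k=1,\dots,n$. This justifies the differentiations below, also across switching times.

We prove the following statement by induction on $\nu=0,\dots,n$.
\begin{quote}
$(I_\nu)$ For all followers, $x_1,\dots,x_{\nu+1}$ are $O(1)$, and so are the $\alpha_k^{(m)}$ with $k,m\ge0$ and $k+m\le\nu$.
\end{quote}
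Statement $(I_0)$ follows from \eqref{eq:eps} and \eqref{eq:H}. Assume $(I_{\nu-1})$ for some $1\le\nu\le n$. Fix a follower and a time $t\in(T_0,t^*)$, and put
\[
A_k=\alpha_k^{(\nu-k)}\quad(0\le k\le\nu),\qquad\bar A=\max_{1\le k\le\nu}\|A_k\|_t .
\]
The functions $A_1,\dots,A_\nu$ are locally Lipschitz, so $\bar A<\infty$. The estimates below hold on $[T_0,t]$.

Differentiate $z_k=x_k+\theta_k-\alpha_{k-1}$. Use \eqref{eq:chain}, $(I_{\nu-1})$ and $x_{\nu+1}+\theta_{\nu+1}=A_\nu+z_{\nu+1}$. For $1\le k\le\nu$, this gives
\begin{equation}
z_k^{(m)}=O(1)\quad(m\le\nu-k),\qquad z_k^{(\nu+1-k)}=A_\nu-A_{k-1}+O(1). \tag{D-1}
\end{equation}

\emph{Step 1: the layer $k=\nu$.} By \eqref{eq:stage} and (D-1),
\[
\tau_\nu\dot A_\nu=-A_\nu+A_{\nu-1}+O\big(1+\sqrt{\bar A}\big).
\]
Lemma~\ref{lem:global} bounds $A_\nu(T_0)$, so Lemma~\ref{lem:comp} gives
\begin{equation}
\|A_\nu\|_t\le\|A_{\nu-1}\|_t+C\big(1+\sqrt{\bar A}\big). \tag{D-2}
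\end{equation}

\emph{Step 2: the layers $1\le k<\nu$.} For these layers, $\alpha_k=O(1)$ by $(I_{\nu-1})$. By \eqref{eq:sign}, $\varphi z_k$ stays in a fixed compact subset of $(-1,1)$, and $|z_k|\le C\mu$. Let $\bar\mu\in(0,1)$ be so small that $\mu\le\bar\mu$ implies $|\varphi z_k|\le\frac12$ for all $k<\nu$. Constants that depend on $\bar\mu$ are written $C(\bar\mu)$. The other constants do not depend on it.

As long as $\mu\ge\bar\mu$, differentiating \eqref{eq:alpha} $\nu-k$ times and using \eqref{eq:mu} and the first part of (D-1) gives
\begin{equation}
|A_k|\le C(\bar\mu). \tag{D-3}
\end{equation}
Suppose that $\mu$ reaches $\bar\mu$ at a time $\bar t<t$. On $[\bar t,t]$ we have $\mu\le\bar\mu$, so the barrier vanishes and $z_k=-\mu^k\alpha_k$ for $k<\nu$. By the Leibniz rule, \eqref{eq:mu} and $(I_{\nu-1})$,
\[
-z_k^{(\nu+1-k)}=\mu^k\dot A_k+(\nu+1-k)(\mu^k)'A_k+O(1)
=\frac{d}{dt}(\mu^kA_k)+O\big(1+\sqrt{\bar\mu}\,\bar A\big).
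\]
Put $V_k=\mu^kA_k$ for $k<\nu$, and $V_\nu=-z_\nu$. By (D-1) and \eqref{eq:sign}, for all $1\le k\le\nu$,
\[
\dot V_k=A_{k-1}-A_\nu+O\big(1+\sqrt{\bar\mu}\,\bar A\big),\qquad|V_k|\le\mu^k\bar A .
\]
The term $A_\nu$ cancels when consecutive equations are subtracted. For $k<\nu$, let
\[
W_k=\frac{V_k-V_{k+1}}{\mu^k},\qquad\text{so that}\quad|W_k-A_k|\le\bar\mu\bar A .
\]
Then
\[
\mu^k\dot W_k=\dot V_k-\dot V_{k+1}-(\mu^k)'W_k=-W_k+A_{k-1}+O\big(1+\sqrt{\bar\mu}\,\bar A\big).
\]
By (D-3), $|W_k(\bar t)|\le C(\bar\mu)+\bar\mu\bar A$. Apply Lemma~\ref{lem:comp} on $[\bar t,t]$, and use (D-3) before $\bar t$. The result is
\begin{equation}
\|A_k\|_t\le\|A_{k-1}\|_t+C\sqrt{\bar\mu}\,\bar A+C(\bar\mu),\qquad1\le k<\nu . \tag{D-4}
\end{equation}
If there is no such $\bar t$, then (D-4) follows from (D-3) alone.

\emph{Step 3: one follower.} Chaining (D-4) and (D-2) gives
\[
\bar A\le\|A_0\|_t+C\sqrt{\bar\mu}\,\bar A+C\sqrt{\bar A}+C(\bar\mu).
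\]
With $\kappa$ from Lemma~\ref{lem:graph}, fix $\bar\mu$ so small that $C\sqrt{\bar\mu}\le\frac{\kappa}{2(1+\kappa)}$. Also use $C\sqrt{\bar A}\le\frac{\kappa}{2(1+\kappa)}\bar A+C'$. Since $A_0=r^{(\nu)}$,
\begin{equation}
\bar A\le(1+\kappa)\|r^{(\nu)}\|_t+C . \tag{D-5}
\end{equation}
If $\nu<n$, then $x_{\nu+1}=A_\nu+O(1)$. If $\nu=n$, then $u-e^{(n)}=r^{(n)}-\Phi_{1n}=r^{(n)}+O(1)$, and Lemma~\ref{lem:relay} gives
\begin{equation}
K(t)\le\|r^{(n)}\|_t+C . \tag{D-6}
\end{equation}
In that case $\|u\|_t\le\max\{\bar A+1,K(t)\}$ by \eqref{eq:facts}. In both cases,
\begin{equation}
\|x_{\nu+1}\|_t\le(1+\kappa)\|r^{(\nu)}\|_t+C . \tag{D-7}
\end{equation}

\emph{Step 4: the network.} Let $X_i=\|x_{i,\nu+1}\|_t$, which is finite because $t<t^*$. By \eqref{eq:chain} and $(I_{\nu-1})$, we have $y_l^{(\nu)}=x_{l,\nu+1}+O(1)$ for every follower $l$. Also $y_0^{(\nu)}=O(1)$. Hence $\|r_i^{(\nu)}\|_t\le(PX)_i+C$, and (D-7) gives
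\[
X\le(1+\kappa)PX+C\one .
\]
Lemma~\ref{lem:graph} yields $X=O(1)$, uniformly in $t$. Then $r^{(\nu)}=O(1)$, and (D-5) completes the proof of $(I_\nu)$.

Statement $(I_n)$ bounds $x$, $u$ and the $\alpha_k^{(m)}$. The bound on $K$ follows from (D-6), and the bounds on $e^{(m)}$ follow from \eqref{eq:chain}. \qed

\subsection*{Appendix E: Proof of Lemma~\ref{lem:fine}}
At $t_j$ the differentiator errors are at most $M$, and $|e^{(n)}|\le M\le\eta_j^{-4}=L$. By Lemma~\ref{lem:levant}, the differentiator becomes exact within the time
\[
c_n(M\eta_j^4)^{1/n}\le\eta_j^{1/n}\le h_j ,
\]
and it remains exact until the cycle ends.

At $t_j'$, and during the sliding phase if it is entered, $\mu=\eta_j^4$ and all derivatives of $\mu$ vanish. At these times \eqref{eq:sign} gives $|z_1|\le M\eta_j^4\le\eta_j^2/4<\varepsilon/4$. So $z_1=-\mu\alpha_1$ in a neighborhood of these times, and Lemma~\ref{lem:uniform} gives
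\begin{equation}
|z_1^{(m)}|\le M\eta_j^4\le\eta_j^2/4,\qquad0\le m\le n-1 . \tag{E-1}
\end{equation}
Since $\theta(t_j')=0$, we have $\sigma_k(t_j')=e^{(k-1)}(t_j')=z_1^{(k-1)}(t_j')$. Thus $|\sigma(t_j')|\le\eta_j^2/4$, and the sliding phase is entered. By \eqref{eq:Pi} and \eqref{eq:par},
\begin{equation}
|p^{(m)}|\le c_\chi h_j^{-n}\eta_j^2/4\le\eta_j/4,\qquad0\le m\le n . \tag{E-2}
\end{equation}
During the phase $|\theta|\le\eta_j$, so $|e^{(k-1)}|=|z_1^{(k-1)}-\theta_k|\le2\eta_j$.

Finally, suppose that $s=0$ on $[t_j',t]$. Then $(e-p)^{(n-1)}=0$ there, and the lower derivatives of $e-p$ vanish at $t_j'$. Hence $e=p$ on $[t_j',t]$. Since $p=0$ from $t_j'+h_j$ on, (E2) does not occur at $t$. By (E-1) and (E-2), $|\theta_k|=|z_1^{(k-1)}-p^{(k-1)}|\le\eta_j/2$, so (E1) does not occur either. \qed

\end{document}
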